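\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[a4paper, margin=1.15in]{geometry}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage{mathtools}
\usepackage{tikz}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{A Short Proof of the Axiomatic Characterization of PageRank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the question of why a few natural requirements on a centrality measure force it to be PageRank.
W\k{a}s and Skibski showed that, among non-negative measures on finite directed multigraphs with non-negative node weights, six axioms single out PageRank with a decay factor in $[0,1)$.
Their proof of uniqueness takes nine lemmas, with one induction for acyclic graphs and another on the number of cycles.
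We give a self-contained proof of the same theorem in which uniqueness takes three short lemmas and neither induction is needed.
Its main step cuts all edges of an arbitrary graph, turning its nodes into sinks with unchanged centralities.
The PageRank equation is then read off from the resulting bipartite graph.
\end{abstract}

\section{Introduction}\label{section:introduction}

There are many ways to measure how important a node of a network is, and PageRank \citep{Page:etal:1999} is among the best known.
An axiomatic characterization tells us exactly what we commit to by choosing it.
\citet{Was:Skibski:2023} found such a characterization.
Five of their axioms, \emph{Node Deletion}, \emph{Edge Deletion}, \emph{Edge Multiplication}, \emph{Edge Swap} and \emph{Node Redirect}, describe graph operations that preserve centralities.
The sixth, \emph{Baseline}, fixes the centrality of an isolated node.
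Their theorem says that a centrality measure on directed multigraphs with node weights has all six properties if and only if it is PageRank for some decay factor $a \in [0,1)$.

The axioms are simple, but the original argument is long.
It identifies the unknown measure with PageRank on larger and larger classes of graphs: single nodes, single edges, stars, acyclic graphs, and finally all graphs.
The last two stages are inductions, on the number of predecessors and on the number of cycles.

In this paper, we pass from stars to arbitrary graphs in one step.
Next to each node $u$ we place a star whose center has the same centrality and out-degree as $u$, and we let the center take over all outgoing edges of $u$.
After discarding what has become irrelevant, we are left with a bipartite graph in which the original nodes are sinks and still have their original centralities.
The same bipartite graph arises by gluing the leaves of the stars to isolated copies of the original nodes, and gluing sinks adds up their centralities.
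Comparing the two descriptions gives the PageRank equation.
Cycles, loops and parallel edges need no separate treatment, and the bound $a<1$ follows from the equation for a single loop.

Section~\ref{section:related_work} describes earlier proofs and what we take from them.
Sections~\ref{section:preliminaries} and~\ref{section:axioms} contain the definitions, the axioms and the theorem.
Uniqueness is proved in Section~\ref{section:uniqueness}.
In Section~\ref{section:discussion}, we compare the proofs and recover the version of the theorem without Baseline, and Section~\ref{section:conclusions} concludes.
Appendix~\ref{section:appendix} checks that PageRank has the six properties.

\section{Related work}\label{section:related_work}

We first recall the known characterizations, and then the arguments closest to ours.

\subsection{Axiomatizations of PageRank}

Early results, such as those of \citet{Palacios-Huerta:Volij:2004} and \citet{Altman:Tennenholtz:2005}, concern variants without a decay factor.
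Axiom systems for PageRank itself were given by \citet{Was:Skibski:2018} and \citet{Was:etal:2019}.
The system studied here is that of \citet{Was:Skibski:2023}, and theirs is the only earlier proof of this theorem that we know of.
We refer to its lemmas by their numbers in the arXiv version.

Several of our ingredients come from that proof: the derivation of Locality, the use of Cauchy's equation for a single edge, and the splitting and merging of sinks.
So does the idea of swapping edges of a node with those of a new source of equal centrality, which is used there inside both inductions (Lemmas~8 and~9).
We prove everything that we use.

\subsection{Deriving the recursive equation from axioms}

Two related papers, on different axiom systems, show directly that the unknown measure satisfies a recursive equation.
We follow this plan too.
\citet{Was:Skibski:2021} consider graphs with edge weights, and have an axiom called Node Combination in place of Edge Swap and Node Redirect.
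They express a centrality as a sum of profits from incoming edges, by induction on the number of such edges.

The closest argument is that of \citet{Kucharczuk:etal:2022}, who characterize Edge PageRank, a centrality of edges, and point out that their proof is simpler than the one for nodes.
They fix a node, swap each of its incoming edges with a new isolated edge of equal centrality, and obtain the recursive equation with no induction on cycles.
The first step of our Lemma~\ref{lemma:equation} is a counterpart of this move.
Their theorem does not directly yield the one for nodes.
If an edge $(u,v)$ is given the centrality of $u$ divided by the out-degree of $u$, then their swap axiom must hold whenever two such fractions are equal, whereas the axiom for nodes applies only if both the numerators and the denominators are equal.

\section{Preliminaries}\label{section:preliminaries}

We use the model of \citet{Was:Skibski:2023}, writing the weights as a part of the graph.
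A \emph{graph} is a triple $G=(V,E,b)$ that consists of a finite set of nodes $V$, a finite multiset $E$ of ordered pairs of nodes, called edges, and node weights $b \colon V \to \mathbb{R}_{\ge 0}$.
Loops are allowed, parallel edges are always counted separately, and there is an unlimited supply of new nodes.
The union of graphs $G$ and $H$ that have no common node is denoted by $G+H$.

The \emph{out-degree} $\deg^+_u(G)$ is the number of edges that start at $u$.
A \emph{sink} has no outgoing edges, a \emph{source} has no incoming edges, and an \emph{isolated} node has neither.
The set $S_u(G)$ of \emph{successors} of $u$ consists of the nodes that can be reached from $u$ along one or more edges.
Two distinct nodes are \emph{out-twins} if, for every node $v$, they have equally many edges to $v$.
In particular, any two sinks are out-twins.
To \emph{redirect} $u$ into $w$ is to remove the outgoing edges of $u$, turn each remaining edge $(v,u)$ into $(v,w)$, add the weight of $u$ to that of $w$, and remove $u$.

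A \emph{centrality measure} $F$ assigns a real number $F_v(G) \ge 0$ to each node $v$ of each graph $G$.
It is not assumed to be continuous in the weights or invariant under isomorphisms.
For a \emph{decay factor} $a \in [0,1)$, \emph{PageRank} $PR^a(G)$ is the solution $(x_v)_{v \in V}$ of the system
\begin{equation}\label{eq:pr}
x_v = b(v) + \sum_{(u,v) \in E} \frac{a \cdot x_u}{\deg^+_u(G)} \qquad \mbox{for every } v \in V,
\end{equation}
where the sum runs over the incoming edges of $v$.
This system has exactly one solution, and it is non-negative.
Indeed, it has the form $x = b + aPx$ for a non-negative matrix $P$ with column sums at most $1$, so the series $\sum_{n \ge 0} a^n P^n$ converges to the inverse of $I - aP$.

\section{Axioms for PageRank}\label{section:axioms}

Here are the six axioms of \citet{Was:Skibski:2023}.
Each is required to hold in every graph $G=(V,E,b)$.

\begin{itemize}
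\item \textit{\textbf{Node Deletion}: If an isolated node is removed, then all other nodes keep their centralities.}
\item \textit{\textbf{Edge Deletion}: If one edge $(u,w)$ is removed, then all nodes outside $S_u(G)$ keep their centralities.}
\item \textit{\textbf{Edge Multiplication}: If, for a node $u$ and an integer $k \ge 1$, each outgoing edge of $u$ is replaced with $k$ copies of itself, then all nodes keep their centralities.}
\item \textit{\textbf{Edge Swap}: If $F_u(G)=F_w(G)$ and $\deg^+_u(G)=\deg^+_w(G)$, and two edges $(u,u')$, $(w,w')$ are replaced with $(u,w')$, $(w,u')$, then all nodes keep their centralities.}
\item \textit{\textbf{Node Redirect}: If a node $u$ is redirected into its out-twin $w$, then the centrality of $w$ becomes $F_u(G)+F_w(G)$ and all other remaining nodes keep their centralities.}
\item \textit{\textbf{Baseline}: If a node $v$ is isolated, then $F_v(G)=b(v)$.}
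\end{itemize}

The first five are known as the \emph{invariance axioms}.

\begin{theorem}[\citealp{Was:Skibski:2023}]\label{theorem:main}
The centrality measures that satisfy the five invariance axioms and Baseline are exactly the measures $PR^a$ with $a \in [0,1)$.
\end{theorem}

\section{Proof of the main theorem}\label{section:uniqueness}

In this section, we show that the axioms force $F$ to be PageRank.
The converse is verified in Appendix~\ref{section:appendix}.

An \emph{$(x,k)$-star} consists of a \emph{center} of weight $x$, $k \ge 0$ \emph{leaves} of weight zero, and one edge from the center to each leaf.
The argument has three parts:
\begin{itemize}
\item The measure ignores other components and the names of nodes (Lemma~\ref{lemma:basic}).
\item A leaf of an $(x,k)$-star has centrality $ax/k$, for a constant $a \ge 0$ (Lemma~\ref{lemma:stars}).
\item With this constant, equation~\eqref{eq:pr} holds in every graph (Lemma~\ref{lemma:equation}).
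\end{itemize}

We start with two standard properties.

\begin{lemma}\label{lemma:basic}
If $F$ satisfies the invariance axioms, then:
\begin{enumerate}
\item[(a)] (Locality) $F_v(G+H)=F_v(G)$ for all disjoint graphs $G,H$ and every node $v$ of $G$;
\item[(b)] (Anonymity) isomorphisms that preserve weights also preserve centralities.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) No node of $G$ is a successor of a node of $H$.
Remove the edges of $H$ by Edge Deletion, and then its nodes by Node Deletion.

(b) Given a node $u$ of $G$, add a new node $u'$ of weight zero, with an edge $(u',v)$ for each edge $(u,v)$ of $G$.
Then $u$ and $u'$ are out-twins.
Redirecting $u'$ into $u$ gives $G$, while redirecting $u$ into $u'$ gives $G$ with $u$ renamed to $u'$.
Node Redirect prescribes the same centralities in both cases.
Every isomorphism is a composition of such renamings, passing through names that occur in neither graph.
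\end{proof}

Next, we find the decay factor.
We need the classical fact that an additive function $g \colon \mathbb{R}_{\ge 0} \to \mathbb{R}_{\ge 0}$ is linear \citep{Cauchy:1821}.
Indeed, $g(x)=g(1) \cdot x$ holds for rational $x$ by additivity, and then for all $x$ because $g$ is non-decreasing.

\begin{lemma}\label{lemma:stars} (Stars)
If $F$ satisfies the invariance axioms, then there is a constant $a \ge 0$ such that, for all $x \ge 0$ and $k \ge 1$, every leaf of an $(x,k)$-star has centrality $ax/k$.
\end{lemma}
\begin{proof}
By Anonymity, all leaves of all $(x,k)$-stars have the same centrality, say $f(x,k)$.

In the disjoint union of an $(x,1)$-star and a $(y,1)$-star, redirect one leaf into the other.
The centers are now out-twins, and redirecting one into the other gives an $(x+y,1)$-star.
By Locality and Node Redirect, $f(x+y,1)=f(x,1)+f(y,1)$.
Hence $f(x,1)=ax$ for some $a \ge 0$.

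In an $(x,k)$-star, choose a leaf and redirect all other leaves into it.
Its centrality becomes $k \cdot f(x,k)$.
The resulting graph is an $(x,1)$-star with its edge taken $k$ times, so Edge Multiplication gives $k \cdot f(x,k)=ax$.
\end{proof}

We now come to the main step, in which one bipartite graph is built in two ways (see Fig.~\ref{figure:cut}).

\begin{figure}[t]
\centering
\begin{tikzpicture}[
  old/.style={circle,draw,minimum size=0.5cm,inner sep=0,fill=black!15,font=\small},
  new/.style={circle,draw,minimum size=0.5cm,inner sep=0,font=\small},
  lnk/.style={-latex,thick},
  opn/.style={-stealth,very thick}]

\begin{scope}
  \node[new] (su) at (0,2.2) {$s_u$};
  \node[new] (sv) at (2,2.2) {$s_v$};
  \node[old] (u) at (0.5,1.1) {$u$};
  \node[old] (v) at (1.5,1.1) {$v$};
  \node[new] (t1) at (0,0) {$t_1$};
  \node[new] (t2) at (2,0) {$t_2$};
  \node[new] (t3) at (2.65,0) {$t_3$};
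  \draw[lnk] (u) to[bend left=25] (v);
  \draw[lnk] (v) to[bend left=25] (u);
  \draw[lnk] (v) to[out=295,in=235,looseness=7] (v);
  \draw[lnk] (su) -- (t1);
  \draw[lnk] (sv) -- (t2);
  \draw[lnk] (sv) -- (t3);
  \node at (1.1,-0.9) {$G+H$};
\end{scope}

\begin{scope}[xshift=3.9cm]
  \node[new] (su) at (0,2.2) {$s_u$};
  \node[new] (sv) at (2,2.2) {$s_v$};
  \node[old] (u) at (0.5,1.1) {$u$};
  \node[old] (v) at (1.5,1.1) {$v$};
  \node[new] (t1) at (0,0) {$t_1$};
  \node[new] (t2) at (2,0) {$t_2$};
  \node[new] (t3) at (2.65,0) {$t_3$};
  \draw[lnk] (su) -- (v);
  \draw[lnk] (sv) -- (u);
  \draw[lnk] (sv) -- (v);
  \draw[lnk] (u) -- (t1);
  \draw[lnk] (v) -- (t2);
  \draw[lnk] (v) -- (t3);
  \node at (1.1,-0.9) {$G'$};
\end{scope}

\begin{scope}[xshift=7.6cm]
  \node[new] (su) at (0,2.2) {$s_u$};
  \node[new] (sv) at (2,2.2) {$s_v$};
  \node[old] (u) at (0.5,1.1) {$u$};
  \node[old] (v) at (1.5,1.1) {$v$};
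  \draw[lnk] (su) -- (v);
  \draw[lnk] (sv) -- (u);
  \draw[lnk] (sv) -- (v);
  \node at (1.1,-0.9) {$G''$};
\end{scope}

\begin{scope}[xshift=11.3cm]
  \node[new] (su) at (0,2.2) {$s_u$};
  \node[new] (sv) at (2,2.2) {$s_v$};
  \node[old] (u) at (0.5,1.1) {$u$};
  \node[old] (v) at (1.5,1.1) {$v$};
  \node[new] (t1) at (0,0) {$t_1$};
  \node[new] (t2) at (2,0) {$t_2$};
  \node[new] (t3) at (2.65,0) {$t_3$};
  \draw[lnk] (su) -- (t1);
  \draw[lnk] (sv) -- (t2);
  \draw[lnk] (sv) -- (t3);
  \node at (1.1,-0.9) {$G_0+H$};
\end{scope}

\draw[opn] (2.2,-0.9) -- node[below,font=\footnotesize] {swap} (4.2,-0.9);
\draw[opn] (5.85,-0.9) -- node[below,font=\footnotesize] {delete} (7.85,-0.9);
\draw[opn] (11.35,-0.9) -- node[below,font=\footnotesize] {redirect} (9.35,-0.9);
\end{tikzpicture}
\caption{The construction from Lemma~\ref{lemma:equation} for a graph $G$ on the two gray nodes. Leaves $t_1,t_2,t_3$ correspond to its edges $(u,v)$, $(v,u)$, $(v,v)$.}
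\label{figure:cut}
\end{figure}

\begin{lemma}\label{lemma:equation} (Recursive Equation)
If $F$ satisfies the invariance axioms and Baseline, then in every graph $G=(V,E,b)$ the values $x_v=F_v(G)$ satisfy equation~\eqref{eq:pr} with the constant $a$ from Lemma~\ref{lemma:stars}.
\end{lemma}
\begin{proof}
For each $u \in V$, take a star on new nodes, with a center $s_u$ of weight $x_u$ and one leaf $t_e$ for each outgoing edge $e$ of $u$.
Let $H$ be the disjoint union of these stars.

\emph{Step 1: swap.}
In $G+H$, node $u$ has centrality $x_u$ by Locality.
So does $s_u$: it is not its own successor, so by Edge Deletion it keeps its centrality when its edges are removed, and then Baseline applies.
Nodes $u$ and $s_u$ also have the same out-degree.
Hence, for an edge $e=(u,v) \in E$, Edge Swap lets us replace
\[
(u,v),\ (s_u,t_e) \qquad \mbox{with} \qquad (u,t_e),\ (s_u,v).
\]
This changes neither centralities nor out-degrees, so we may do it for every $e \in E$ in turn.
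In the resulting graph $G'$, each $v \in V$ still has centrality $x_v$.

\emph{Step 2: delete.}
In $G'$, the edges that start in $V$ are the edges $(u,t_e)$, and they end in sinks outside $V$.
Thus no node of $V$ is a successor of a node of $V$.
By Edge Deletion and Node Deletion, we can remove these edges, and then the isolated nodes $t_e$, with no effect on the centralities in $V$.
We obtain a graph $G''$ that consists of $V$, the centers, and one edge $(s_u,v)$ for each edge $(u,v) \in E$.
In this graph, $F_v(G'')=F_v(G')$ for every $v \in V$.

\emph{Step 3: redirect.}
Let $G_0=(V,\emptyset,b)$.
In $G_0+H$, a node $v \in V$ has centrality $b(v)$ by Baseline, and the leaf $t_e$ of an edge $e=(u,v)$ has centrality $a x_u/\deg^+_u(G)$ by Locality and Lemma~\ref{lemma:stars}.
For each $e=(u,v) \in E$ in turn, redirect $t_e$ into $v$.
Both are sinks, so Node Redirect applies every time.
Since leaves have weight zero, the result is again $G''$.
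Therefore, for every $v \in V$,
\[
x_v = F_v(G'') = b(v) + \sum_{(u,v) \in E} \frac{a \cdot x_u}{\deg^+_u(G)}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:main}]
Let $F$ satisfy the six axioms.
Apply Lemma~\ref{lemma:equation} to a single node of weight $1$ with one loop.
Its centrality $y \ge 0$ satisfies $y=1+ay$, so $a<1$.
Thus $a \in [0,1)$, system~\eqref{eq:pr} has only one solution in each graph, and Lemma~\ref{lemma:equation} gives $F=PR^a$.
For the converse, see Appendix~\ref{section:appendix}.
\end{proof}

\section{Discussion}\label{section:discussion}

We now explain where the savings come from, and show that the construction also covers the case in which Baseline is not assumed.

\subsection{Comparison with earlier proofs}

\citet{Was:Skibski:2023} give an auxiliary source the \emph{PageRank} of the node that it imitates as its weight.
Before they can swap, they must know that $F$ agrees with PageRank at that node, and this is what their two inductions provide.
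In the cyclic case, they also have to check that the modified graph has the same PageRank as the original one.
When the weight is the unknown value $F_u(G)$, the swap is legal from the start.
In this way, Lemma~\ref{lemma:equation} replaces their Lemmas~8 and~9.
It does not need $a<1$, so the separate construction for this bound (their Lemma~5) disappears.
Finally, Anonymity makes the leaves of a star equal by symmetry, which replaces the splitting and rewiring of the center in their Lemma~7.

The proof for edges by \citet{Kucharczuk:etal:2022} already uses the unknown values as weights.
It consists of a three-part proposition and five lemmas.
It cuts around one node at a time and leaves this node with both incoming and outgoing edges, so such configurations have to be evaluated first.
It also needs a statement on the weights of sinks, and a separate swap to show that $a<1$.
Our proof has none of these steps.
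Once all edges are cut, every original node is a sink, and the only graphs to evaluate in advance are stars and isolated nodes.

\subsection{Characterization without Baseline}

\citet{Was:Skibski:2023} also show that the invariance axioms alone determine PageRank up to a constant factor.
A positive factor is just a rescaling, and for the factor zero we run our construction backwards.

\begin{proposition}\label{proposition:scalar}
The centrality measures that satisfy the five invariance axioms are exactly the measures $c \cdot PR^a$ with $c \ge 0$ and $a \in [0,1)$.
\end{proposition}
\begin{proof}
The invariance axioms hold for the zero measure and are preserved under multiplication by a positive constant, so they hold for $c \cdot PR^a$.

Conversely, let $F$ satisfy them.
By Lemma~\ref{lemma:basic}, the centrality of an isolated node is a function $g$ of its weight alone.
Redirecting one isolated node into another shows that $g$ is additive, so $g(x)=cx$ for some $c \ge 0$.
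If $c>0$, then $F/c$ satisfies all six axioms and Theorem~\ref{theorem:main} applies.

If $c=0$, then isolated nodes have centrality zero, and by Edge Deletion so do all sources.
Given $G=(V,E,b)$, form the graphs $H$, $G'$, $G''$ and $G_0$ as in Lemma~\ref{lemma:equation}, but give every center weight zero.
In $G_0+H$, the nodes of $V$ have centrality zero, and so do the leaves by Locality and Lemma~\ref{lemma:stars}.
The redirections of Step~3 and the deletions of Step~2 then give $F_v(G')=F_v(G'')=0$ for every $v \in V$.
Hence, in $G'$, each $u \in V$ has the same centrality and out-degree as the source $s_u$, and Edge Swap lets us undo the swaps of Step~1 one by one.
We get $F_v(G)=F_v(G+H)=F_v(G')=0$ for every $v \in V$, so $F$ is the zero measure.
\end{proof}

\section{Conclusions}\label{section:conclusions}

We gave a short proof of the characterization of PageRank due to \citet{Was:Skibski:2023}, with the same axioms and on the same class of graphs.
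The proof also displays the role of each axiom.
Edge Swap and the two deletion axioms turn the nodes into sinks, Node Redirect splits the centrality of a sink into contributions of single edges and makes them linear, and Baseline fixes the scale.
Edge Multiplication is needed only on graphs with two nodes, where it determines how a contribution depends on the out-degree.
It would be interesting to know whether cutting all edges at once can also shorten the characterizations of other feedback centralities.

\appendix

\section[PageRank satisfies the axioms]{PageRank satisfies the axioms (Theorem~\ref{theorem:main})}\label{section:appendix}

Fix $a \in [0,1)$ and a graph $G=(V,E,b)$, and let $x=PR^a(G)$.
Say that an edge starting at a node $z$ \emph{carries} the amount $a x_z/\deg^+_z(G)$.
Equation~\eqref{eq:pr} says that the value of a node is its weight plus what it receives along its incoming edges.
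We use only this and the uniqueness of the solution.
\citet{Was:Skibski:2023} treat Edge Swap in this way, and use random walks for the other invariance axioms.
Below, nodes are named as in Section~\ref{section:axioms}.

\subsubsection*{Node Deletion and Edge Deletion}
Let $A=V \setminus \{u\}$ if an isolated node $u$ is removed, and $A=V \setminus S_u(G)$ if an edge $(u,w)$ is removed.
In both cases, every edge that ends in $A$ starts in $A \setminus \{u\}$.
Hence the equations of the nodes of $A$ involve only unknowns from $A$, and they are the same before and after the removal.
They have a unique solution, because a principal submatrix of $P$ is again non-negative with column sums at most $1$.
So the values on $A$ do not change.

\subsubsection*{Edge Multiplication}
The matrix $P$, and with it system~\eqref{eq:pr}, stays the same.

\subsubsection*{Edge Swap}
Out-degrees do not change, and the two swapped edges carry equal amounts.
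Thus every node receives the same total as before, and $x$ solves the new system.

\subsubsection*{Node Redirect}
Put $x'_w=x_u+x_w$ and $x'_v=x_v$ for $v \in V \setminus \{u,w\}$.
Redirecting $u$ into $w$ does not change the out-degree of any remaining node.
In $G$, match the outgoing edges of $w$ with those of $u$ so that matched edges have the same end.
In the new graph with values $x'$, an outgoing edge of $w$ carries what it and its match carried together, and every other edge carries the same amount as before.
So $w$ receives what $u$ and $w$ received together, and every other node receives the same total as before.
As the new weight of $w$ is $b(u)+b(w)$, the vector $x'$ solves the new system.

\subsubsection*{Baseline}
For an isolated node $v$, equation~\eqref{eq:pr} reads $x_v=b(v)$.

\end{document}
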